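\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\PA}{\Pi^{PA}}
\newcommand{\CP}{\Pi^{CP}}
\newcommand{\PF}{\Pi^{F}}
\newcommand{\eps}{\varepsilon_T}

\title{Sharp Bounds on the Advantage of Contingent Pricing\\ for Indivisible Storable Goods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a monopolist who sells an indivisible storable good over $T$ periods to strategic consumers with a positive linear storage cost. We ask by what factor the revenue of a pure subgame perfect equilibrium under contingent pricing can exceed the optimal preannounced revenue. For $N$ consumers, Berbeglia, Rayaprolu and Vetta proved an upper bound of $O(\log N+\log T)$ and gave a logarithmic example with $N=T$. We determine the largest factor as a function of both parameters, including its leading constant. First, if each of $N$ consumers uses at most one unit per period and must store the rest, the factor is
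$(1+o(1))\min\{\ln(NT),\,T\ln T\}$
as $T\to\infty$, uniformly in $N$. In particular, it is bounded in terms of the horizon alone. Second, for a single buyer with up to $N$ demands per period, the factor is $(1+o(1))\ln(NT)$. The lower bounds use history-dependent equilibria in which purchases and inventories are observed. The upper bounds also hold when storage is free.
\end{abstract}

\section{Introduction}
A retailer who sells a storable good competes with its own past prices, because a discount lets consumers buy for later use. The retailer may fix all prices at the outset (preannounced pricing), or it may choose each price in the light of earlier sales (contingent pricing). How much more can the second policy earn? Does its advantage come from the number of consumers or from the length of the horizon?

The comparison was first made for durable goods. \citet{coase} argued that a seller who cannot commit loses its market power. \citet{bagnoli} showed that, with finitely many patient buyers and an infinite horizon, such a seller may instead collect the whole surplus. For a finite horizon, \citet{bsv} proved that equilibria with the skimming property earn at most twice the static monopoly profit.

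For a divisible storable good, \citet{dudine} found that commitment benefits the retailer. \citet{brv} showed that indivisibility can reverse this conclusion. With $N$ consumers and $T$ periods, they bounded the ratio of contingent to preannounced revenue by the harmonic number $H_{NT}$. They also gave a family of games with $N=T$ in which the ratio is $\Omega(\log N)$.\footnote{In their Theorem~4.2, $N=T=2^n-1$, the valuations add up to $n2^{n-1}$, and the preannounced revenue is $2^n-1$. The ratio in that example is therefore about $\frac12\log_2N$, although the final display of their proof gives $\log_2N$. Our bound of $(2-o(1))\ln N$ for $N=T$ exceeds both.} For a single buyer with $N$ demands, they obtained the ratio $H_N$ in two periods. Later, \citet{bbv} bounded the reverse ratio, of preannounced to contingent revenue, by $O(\log N+\log T)$ and gave matching examples. \citet{ashari} studied preannounced prices for goods with a limited shelf-life. To our knowledge, the bounds of \citet{brv} have remained the best ones for the advantage of contingent pricing. In the multi-buyer case they leave open the leading constant, and also the order of growth when $N$ and $T$ are far apart.

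\subsection{Contributions}
Fix any positive linear storage cost. Let $\rho^{m}(N,T)$ be the supremum of the ratio of contingent to preannounced revenue, taken over multi-buyer games and their pure subgame perfect equilibria. Let $\rho^{s}(N,T)$ be the same quantity for a single buyer with at most $N$ demands per period. Put $\eps=\ln\ln T/\ln T$. Our main result (Theorem~\ref{thm:multi}) is that, for all sufficiently large $T$ and every $N\ge1$,
\[
\rho^{m}(N,T)=\bigl(1+O(\eps)\bigr)\min\{\ln(NT),\,T\ln T\}.
\]
All implied constants in this paper are absolute. For $N=T$ the answer is asymptotic to $2\ln N$. For fixed $N$ it is asymptotic to $\ln T$, so there is no bound in terms of $N$ alone. For fixed $T$ it stays bounded as $N$ grows, so the harmonic upper bound is not tight in general. We also show (Theorem~\ref{thm:single}) that $\rho^{s}(N,T)=(1+O(\eps))\ln(NT)$ in the same range.

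The multi-buyer lower bound combines two sources of revenue. One consumer refrains from stockpiling because she expects a discount at the very end of the game. This gives a factor of about $\ln T$. The other consumers pay early fees in return for low prices later. Each period spent collecting fees adds about $\ln T$ more, until their surplus is exhausted. The upper bound shows that this rate is asymptotically the best possible.

Several ingredients come from earlier work. The sale of one overpriced unit in exchange for a later discount appears in the single-buyer example of \citet{brv}. Enforcing early behaviour by a choice between end-game equilibria is the method of \citet{bk}. Our greedy buying rule is a form of the get-it-while-you-can strategy of \citet{bagnoli}. Lemma~\ref{lem:fixed}(ii) is a variant of the logarithmic comparison between bundled and separate selling of \citet{hn}. Finally, we spread high valuations over time using the sequence of \citet{vdc}.

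\section{The Model}\label{sec:model}
We use the model of \citet{brv}. A retailer with no production cost posts a price $p_t\ge0$ in each period $t=1,\dots,T$. A consumer who enters the period with a stock of $s$ units buys an integer quantity $q\ge0$ and consumes an integer quantity $0\le x\le s+q$. She stores the other $s+q-x$ units, paying $c\ge0$ for each. Initial stocks are empty. Her payoff is her total value from consumption, less her payments and storage costs. There is no discounting. Valuations and all past actions are publicly known.

Under \emph{preannounced pricing} the retailer commits to $(p_1,\dots,p_T)$ and the consumers best respond. We write $\PA$ for the optimal revenue, with ties resolved in favour of the retailer. Under \emph{contingent pricing} the retailer chooses $p_t$ at the start of period $t$, and the consumers then move simultaneously. We write $\CP$ for the revenue of a pure subgame perfect Nash equilibrium (SPNE).

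We verify equilibria by the one-shot deviation principle \citep[Theorem~4.1]{ft}. It says that, in a finite-horizon game with observed actions, a strategy profile is subgame perfect if no player can gain by changing its action at one history and conforming afterwards.

\subsection{The Single-Buyer Case.}
There is one consumer, who may consume any number of units in a period. Her marginal values in period $t$ are $v_{1,t}\ge\dots\ge v_{N,t}\ge0$, followed by zeros. We write $U(x,t)$ for her value from $x$ units in period $t$, and call each pair $(j,t)$ with $j\le N$ a \emph{demand}.

For $c>0$, let $\rho^s(N,T)$ be the supremum of $\CP/\PA$ over all such games with some positive value, and over all their pure SPNE.

\subsection{The Multi-Buyer Case.}
There are $N$ consumers, each of whom consumes $x\in\{0,1\}$ units per period. Consumer $i$ obtains $v_{i,t}\ge0$ from consuming in period $t$, and we call $(i,t)$ a \emph{demand}. She may consume a unit when its value is zero, but she has no other way to reduce her stock. We define $\rho^m(N,T)$ in the same way as $\rho^s(N,T)$.

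Multiplying all values, prices and $c$ by a common factor preserves equilibria and revenue ratios. Hence neither $\rho^s$ nor $\rho^m$ depends on the choice of $c>0$.

\subsection{An Example}
The game in Table~\ref{tab:example}, with $c=6$, illustrates the use of fees. It is not needed for the proofs.

\begin{table}[ht]
\centering
\caption{Valuations in a three-period game}\label{tab:example}
\begin{tabular}{|c||c|c|c|}
\hline
Consumer & $t=1$ & $t=2$ & $t=3$\\ \hline
1 & 0 & 6 & 3\\
2 & 0 & 3 & 6\\
3 & 0 & 2 & 2\\ \hline
\end{tabular}
\end{table}

Storage is too expensive to be useful. In each of the last two periods the prices $6$, $3$ and $2$ all earn $6$, so $\PA=12$. Under contingent pricing the retailer can credibly charge either $2$ or $6$ in those periods. The lower price is worth $5$ in total to each of consumers~1 and~2. The retailer can therefore ask each of them to buy a worthless unit at price $5$ in period~1, and charge $6$ afterwards if either refuses. It then earns $22$, which is the whole surplus. One fee suffices because the two high values rotate between the two consumers.

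\section{Bounds on Preannounced Pricing Profits}\label{sec:pa}
In this section we first relate valuations to the revenue of a fixed price. We then describe a class of markets in which preannounced pricing earns little.

Let $\PF$ be the maximum, over $p>0$, of $p$ times the number of demands of value at least $p$. A constant price earns this amount, so $\PF\le\PA$. In a multi-buyer game, put
\[
w_i(\beta)=\sum_{t=1}^T\min\{v_{i,t},\beta\}.
\]
For $x\ge1$ let $\psi(x)=1+\ln x+\ln(2+2\ln x)$. Part~(i) of the next lemma is the bound of \citet[Lemma~4.3]{brv}.

\begin{lemma}\label{lem:fixed}
Let $c\ge0$.
\begin{enumerate}
\item[(i)] In both models, every pure SPNE satisfies $\CP\le H_{NT}\,\PF$.
\item[(ii)] In the multi-buyer model, if $0<\alpha\le\beta$ then
\[
\sum_{i:\,w_i(\beta)\ge\alpha}w_i(\beta)\le\psi(T\beta/\alpha)\,\PF .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Scale so that $\PF=1$. The $j$th largest value is at most $1/j$, so the values add up to at most $H_{NT}$. Each consumer can secure a payoff of zero, and (i) follows.

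Let $Y$ be the sum in (ii). We may assume $Y>1$. The sum involves at most $Y/\alpha$ consumers, who have at most $TY/\alpha$ demands. At most $1/x$ demands have value at least $x$. With $\theta=1+\ln(T\beta/\alpha)$, we obtain
\[
Y\le\int_0^\beta\min\Bigl\{\frac{TY}{\alpha},\frac1x\Bigr\}\,dx=\theta+\ln Y.
\]
Since $\ln Y\le Y/2$, we have $Y\le2\theta$, and therefore $Y\le\theta+\ln(2\theta)$.
\end{proof}

We now describe the markets used for both lower bounds. Let $c=1$, let $T$ be large, and put $h=\lceil\log_2T\rceil$. Let $k$ be the largest power of two that is at most $T/h$. Let $Q=2^b$ be the largest power of two that is at most $k/h^7$. Define
\[
M=h^3,\quad K=MQ,\quad L=T-4k-2,\quad T_0=L+2k,\quad \Gamma=k-1-K-M.
\]
For large $T$ we have $L\ge1$, $1\le b\le h-4$, $Q\mid k$ and $MK\le k/h$. Moreover,
\begin{equation}\label{eq:parameters}
\ln Q=(1-O(\eps))\ln T,\quad \ln M=O(\eps\ln T),\quad (L-1)\ln k=(1-O(\eps))\,T\ln T.
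\end{equation}
Let $\operatorname{rev}(r)\in\{0,\dots,Q-1\}$ be the number obtained by reversing the $b$ binary digits of $r\bmod Q$, and set
\[
a_r=\frac{K}{1+\operatorname{rev}(r)}.
\]
Any $Q$ consecutive terms of this sequence add up to $KH_Q$. Hence $\sum_{r=1}^ka_r=MkH_Q$.

A \emph{standard market}, in either model, has the following three phases. All values not mentioned are zero. In the single-buyer model, consumer~1 means the buyer.
\begin{itemize}
\item The \emph{opening phase} consists of periods $1,\dots,L$. It has no positive values.
\item The \emph{middle phase} consists of periods $L+1,\dots,T_0$, divided into $k$ rounds. Round $r$ has a \emph{low period} $L+2r-1$ and a \emph{high period} $L+2r$. In a low period all values are at most $1$, and for every $p>0$ at most $M/p$ of them are at least $p$. In the high period, consumer~1 has one \emph{high demand}, of value $a_r$.
\item The \emph{closing phase} consists of the last $2k+2$ periods. Consumer~1 has two \emph{closing demands}: one of value $k$ in period $T-1$, and one of value $2k$ in period $T$.
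\end{itemize}
If a demand has value $v$ and occurs in period $\tau\ge t$, its \emph{net value at $t$} is $v-(\tau-t)$.

\begin{lemma}\label{lem:spread}
A standard market has the following properties.
\begin{enumerate}
\item[(i)] For every $y>0$, any $l$ consecutive rounds include at most $lM/y+b$ rounds with $a_r\ge y$.
\item[(ii)] At any $t\le T_0+1$ the closing demands have negative net values, and the positive net values of the remaining high demands add up to at most $\Gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $a_r\ge y$ exactly when $\operatorname{rev}(r)<j$, where $j=\min\{Q,\lfloor K/y\rfloor\}$. The set $\{0,\dots,j-1\}$ is a disjoint union of at most $b$ dyadic intervals. The integers $r$ for which $\operatorname{rev}(r)$ lies in a given dyadic interval of length $2^e$ form one residue class modulo $2^{b-e}$. Among $l$ consecutive integers, this class has at most $l2^e/Q+1$ members. Summing gives at most $lj/Q+b\le lM/y+b$ rounds.

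The first claim in (ii) holds because $T-1-t\ge2k$. The high demands with positive net value lie within $K=MQ$ consecutive rounds. Their values add up to at most
\[
MKH_Q\le\frac kh(b+1)\le k-\frac{3k}{h}\le k-3MK\le\Gamma.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:pa}
Every standard market satisfies $\PA\le(1+O(1/h))\,Mk$.
\end{theorem}
\begin{proof}
Fix preannounced prices. The least cost of a unit for use in period $t$ is $e_t=\min_{s\le t}(p_s+t-s)$, and $e_{t+1}\le e_t+1$. A best-responding consumer pays only for units that she consumes. For a unit consumed in period $t$ she pays the retailer at most $e_t$, and its value is at least $e_t$. Thus each demand of period $t$ earns at most $e_t$, and it earns nothing if its value is below $e_t$.

The closing demands earn at most $3k$. Put $y_r=\min\{e_{L+2r},K\}$. If the low demands of round $r$ earn anything, then $e_{L+2r-1}\le1$ and so $y_r\le2$. The demands of round $r$ therefore earn at most
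\[
y_r\,\mathbf 1[y_r\le a_r]+M\,\mathbf 1[y_r\le2].
\]

Let $\lambda=1+1/h$. Divide the rounds, from left to right, into intervals as follows. An interval whose first term is $y$ continues for as long as $y/\lambda\le y_r\le\lambda y$. Consider such an interval, of length $l$. If one of its terms is at most $2$, then all are at most $2\lambda^2$, and it earns at most $(M+2\lambda^2)l$. Otherwise Lemma~\ref{lem:spread}(i) shows that it earns at most $\lambda y(l\lambda M/y+b)$. In both cases it earns at most
\[
\lambda^2(M+2)\,l+\lambda b\,y.
\]

It remains to add up the first terms $y$. Since $y_{r+1}\le y_r+2$ and $0\le y_r\le K$, the total variation of $(y_r)$ is at most $4k+K\le5k$. If $y$ and $y'$ are the first terms of two successive intervals, then $|y'-y|\ge y/(h+1)$. So the first terms add up to at most $5k(h+1)+K=O(hk)$. The total revenue is at most
\[
\lambda^2(M+2)k+O(h^2k)+3k=(1+O(1/h))\,Mk.\qedhere
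\]
\end{proof}

\section{The Largest Ratio of Contingent Pricing Profits to Preannounced Pricing Profits}
We now construct equilibria of standard markets. Both constructions use the closing phase to reward or punish consumer~1, so we analyse that phase first.

Let $A_t(s)$ be the best payoff that consumer~1 can obtain in periods $t,\dots,T$ if she holds $s$ units and never buys again. Form a list with the net value at $t$ of each of her remaining opportunities to consume a unit, including those of value zero. Add infinitely many copies of $-(T+1-t)$, for units that are never consumed. Then $A_t(s)$ is the sum of the $s$ largest entries of the list. In particular, $A_t$ is concave. If $t\le T_0$, its increments are at most $K$.

We will often use the following consequence of the definition. Suppose that her payoff from period $t+1$ on is $A_{t+1}(z)$ whenever she stores $z$ units. If she holds $s$ units and buys $q$ more at price $p$, then her best payoff from period $t$ on is
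\begin{equation}\label{eq:deviation}
A_t(s+q)-pq.
\end{equation}
The \emph{greedy rule} for $A$ buys one unit for each $j>s$ such that $A_t(j)-A_t(j-1)$ is positive and at least $p$. It then consumes as in a fixed optimal plan for $A_t(s+q)$. By concavity, it maximizes \eqref{eq:deviation}. Below, the state $(t,s)$ means that consumer~1 enters period $t$ with $s$ units.

\begin{lemma}\label{lem:closing}
The closing phase, played between the retailer and consumer~1, has the following two pure SPNE.
\begin{enumerate}
\item[(i)] In the \emph{tough} equilibrium, her payoff from any initial stock $s$ is $A_{T_0+1}(s)$.
\item[(ii)] In the \emph{soft} equilibrium, starting from an empty stock, her payoff is $k-1$ and the revenue is $2k$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The consumer follows the greedy rule for $A$. The retailer posts $2k-2$ in state $(T-2,0)$, posts $k$ in state $(T-1,1)$, and posts $2k$ in every other state. These prices leave no surplus on any purchase. By backward induction, her payoff in state $(t,s)$ is $A_t(s)$ and the greedy rule is optimal.

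We check the retailer's deviations. In period $T$, a sale is possible only if $s=0$, and then the price $2k$ is optimal. In period $T-1$ the positive net values are $2k-1$ and $k$. If $s=0$, waiting earns $2k$. Selling one unit, which she stores, earns at most $2k-1$, and selling two earns at most $2k$. If $s=1$, she keeps a unit for period $T$ in any case, so the price $k$ is optimal. If $s\ge2$, no sale is possible.

In a period $t\le T-2$ the two demands have net values at most $2k-2$ and $k-1$. A sale requires $s\le1$, and after a sale she carries all her units into period $T-1$. If $s=0$, the prescribed revenue is $3k-2$. Selling one unit now earns at most $(2k-2)+k$ in total, and selling two earns at most $2k-2$. If $s=1$ and a sale is possible, the prescribed revenue is $k$, while selling now earns at most $k-1$. A deviation that sells nothing changes the outcome only in state $(T-2,0)$, where it earns $2k\le3k-2$.

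(ii) In the last two periods use the same strategies, except that the retailer posts $k$ in state $(T-1,0)$. This sells two units and earns $2k$, so it is also optimal. The revenue from state $(T-1,z)$ is now $k\max\{2-z,0\}$.

Define $A'$ like $A$, but with the value $2k$ replaced by $k+1$. The consumer's payoff in state $(T-1,z)$ is $k-1$ if $z=0$, and $A_{T-1}(z)$ otherwise. In both cases it equals $A'_{T-1}(z)+k-1$. Before period $T-1$, let the retailer always post $2k$, and let the consumer follow the greedy rule for $A'$. By backward induction her payoff is $A'_t(s)+k-1$ and her rule is optimal.

Consider a deviation by the retailer before period $T-1$. If it sells nothing, it has no effect. If it sells $q\ge1$ units at price $p$, then $s+q\le2$ and $p<k$, and she carries all $s+q$ units into period $T-1$. The revenue is $pq+k(2-s-q)\le k(2-s)$, whereas waiting earns at least $k(2-s)$.
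\end{proof}

\subsection{The Single-Buyer Case.}
With one buyer, a single fee collects all the surplus that later prices leave to her.

\begin{theorem}\label{thm:single}
Let $c>0$. For all sufficiently large $T$ and every $N\ge1$,
\[
\rho^s(N,T)=(1+O(\eps))\ln(NT).
\]
\end{theorem}
\begin{proof}
The upper bound is Lemma~\ref{lem:fixed}(i). For the lower bound, take the standard market whose marginal values in each low period are $\min\{1,M/j\}$, for $1\le j\le N$. A low demand of a later period never has positive net value. Hence Lemma~\ref{lem:spread}(ii) gives
\begin{equation}\label{eq:single}
A_t(s)\le U(s,t)+\Gamma\qquad\text{for all }t\le T_0\text{ and }s\ge0.
\end{equation}

At the start of each period $t\le T_0+1$ the buyer is either \emph{trusted} or \emph{distrusted}. She is distrusted in period~1. She is trusted in period $t+1$ exactly when she took her prescribed action in period $t$. The closing phase is soft if she enters it trusted, and tough otherwise.

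Say that she \emph{acts myopically} if she buys the largest number of units whose marginal values in the current period are all positive and at least the price, and then consumes everything she holds. This maximizes $U(s+q,t)-pq$. The strategies in a period $t\le T_0$ are as follows.
\begin{itemize}
\item If she is trusted, the retailer posts the smallest positive value of the period, or $1$ if there is none. She acts myopically at every price. Let $W_t$ be her payoff from period $t$ on when she is trusted and has no stock. We have $W_t\ge W_{T_0+1}=k-1$.
\item If she is distrusted and has stock $s$, the retailer posts the fee
\[
\phi=U(s+1,t)+W_{t+1}-A_t(s).
\]
At this price she buys one unit and consumes everything she holds. At any other price she acts myopically.
\end{itemize}
A trusted buyer always has an empty stock. A distrusted buyer has payoff $A_t(s)$. By \eqref{eq:single}, we have $\phi\ge k-1-\Gamma=K+M$.

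A deviation by the buyer leaves her distrusted, so its payoff is bounded by \eqref{eq:deviation}. When she is asked for the fee, this bound is at most $A_t(s)$, because the increments of $A_t$ are at most $K$. In all other cases it is at most $U(s+q,t)-pq+\Gamma$, while compliance gives at least $U(s+q,t)-pq+k-1$. So she cannot gain.

Whatever price the retailer posts, the buyer enters the next period trusted and with no stock. The retailer therefore only needs to maximize current revenue. Against a trusted buyer, the prescribed price does so. Against a distrusted buyer, the fee exceeds the revenue of any other price, which is at most $K$. Hence the strategies form an SPNE.

On the equilibrium path, all demands of the middle phase are served and nothing is stored before the closing phase. The buyer's total payoff is $A_1(0)=0$, and her payoff in the closing phase is positive. So the revenue is at least the total value of the middle phase:
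\[
\CP\ge MkH_Q+k\sum_{j=1}^N\min\{1,M/j\}\ge Mk\bigl(\ln Q+\ln(N/M)\bigr).
\]
Theorem~\ref{thm:pa} and \eqref{eq:parameters} complete the proof.
\end{proof}

\subsection{The Multi-Buyer Case.}
Different consumers owe different fees, but the retailer has only one price per period. This limits its revenue when the market is very large.

\begin{theorem}\label{thm:multi}
Let $c>0$. For all sufficiently large $T$ and every $N\ge1$,
\[
\rho^m(N,T)=(1+O(\eps))\min\{\ln(NT),\,T\ln T\}.
\]
Moreover, $\rho^m(N,T)=\Theta(\min\{\log(NT),\,T\log T\})$ for all $N\ge1$ and $T\ge2$.
\end{theorem}

We prove the lower bound first.

\begin{lemma}\label{lem:lower}
For all sufficiently large $T$ and every $N\ge1$, some standard market with $N$ consumers has a pure SPNE with
\[
\CP\ge(1-O(\eps))\,Mk\,\min\{\ln(NT),\,T\ln T\}.
\]
\end{lemma}
\begin{proof}
\emph{The valuations.} Consumer~1 has only her high and closing demands. We call the other consumers \emph{small}. If $N\le M$, give them all zero values, and set $J=0$ and $\ell=1$.

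If $N>M$, we place small consumers in disjoint groups. Group~0 has $n_0=M$ members, each with value $1$ in every low period. For $g=1,2,\dots$, we form group $g$ as long as $g\le L$ and $2n_{g-1}\le N-1$. Let $d_g\ge1$ be the largest power of two with $d_g\le k$ and $(d_g+1)n_{g-1}\le N-1$, and put $n_g=(d_g+1)n_{g-1}$. Group $g$ consists of $d_g$ blocks of $n_{g-1}$ consumers each. In the low period of round $r$, the members of its $j$th block have value
\[
\frac{M}{\bigl(2+((j+r)\bmod d_g)\bigr)\,n_{g-1}}.
\]
Let $J$ be the index of the last group, and put $\ell=M/n_J$. Small consumers outside the groups have zero values.

In a low period, if $v$ is a positive value that occurs, then exactly $M/v$ consumers have value at least $v$. The market is therefore standard. When stocks are empty, both $1$ and $\ell$ maximize the revenue of a low period.

Since $d_g$ divides $k$, all members of a group $g\ge1$ have the same total value, namely $kM(H_{d_g+1}-1)/(d_gn_{g-1})$. Define their fee by
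\[
f_g=\frac{kM(H_{d_g+1}-1)}{d_g\,n_{g-1}}-k\ell.
\]
This is the surplus that each of them obtains by buying at price $\ell$ in every low period, so $f_g\ge0$.

\medskip\noindent
\emph{A bound on the gain from stockpiling.} For $t+s\le T_0+1$, let
\[
B_t(s)=\sum_{\tau=t}^{t+s-1}\bigl(v_{1,\tau}-(\tau-t)\bigr).
\]
This is what consumer~1 obtains from $s$ units by consuming one in each period from $t$ on. We claim that
\begin{equation}\label{eq:stockpile}
A_t(s')\le B_t(s)+\Gamma\qquad\text{for all }s'\ge s.
\end{equation}
Put $t'=t+s$, and add $s$ to every entry of the list that defines $A_t$. The entry of period $\tau$ becomes $v_{1,\tau}-(\tau-t')$, and the entries for unused units remain negative. The entries with $\tau<t'$ are positive and add up to $B_t(s)+s^2$. By Lemma~\ref{lem:spread}(ii), the other positive entries add up to at most $\Gamma$. Hence $A_t(s')+ss'\le B_t(s)+s^2+\Gamma$, which implies \eqref{eq:stockpile}.

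\medskip\noindent
\emph{The strategies.} A consumer follows the \emph{spot rule} if she acts as follows. With a positive stock, she buys nothing and consumes one unit. With an empty stock, she buys and consumes one unit if her current value is positive and at least the price, and otherwise she does nothing. Under this rule her next stock does not depend on the price.

At the start of each period $t\le T_0+1$, consumer~1 is \emph{trusted} or \emph{distrusted}. She is trusted in period~1. In a period $t\le T_0$ that she enters with stock $s$, there are three cases.
\begin{enumerate}
\item[(a)] She is trusted. She follows the spot rule at every price, and she stays trusted exactly when she complies.
\item[(b)] She is distrusted and $A_t(s+1)\le A_t(s)$. At every price she buys nothing and consumes as in a fixed optimal plan for $A_t(s)$. She stays distrusted whatever happens.
\item[(c)] She is distrusted and $A_t(s+1)>A_t(s)$. Then at least $s+1$ of her demands have positive net value, so $t+s\le T_0$. The retailer posts the fee
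\[
\phi=B_t(s+1)+k-1-A_t(s).
\]
At this price she buys one unit and consumes one unit. At any other price she follows the spot rule. She becomes trusted exactly when she complies.
\end{enumerate}
In case~(c), inequality \eqref{eq:stockpile} gives $A_t(s)<A_t(s+1)\le B_t(s+1)+\Gamma$, so
\begin{equation}\label{eq:fee}
\phi\ge K+M.
\end{equation}
By induction, $t+s\le T_0+1$ at every history where she is trusted. In particular, if she enters the closing phase trusted, then her stock is empty. In that event she and the retailer play the soft equilibrium, and otherwise they play the tough one. In both they ignore the small consumers.

Call a history \emph{regular} if no player has deviated so far, counting the current price once it is posted. In cases (a) and (b) the retailer prices as follows.
\begin{itemize}
\item At a regular history it posts $f_g$ in period $g$, for $1\le g\le J$, and it posts $\ell$ in each low period.
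\item In a low period of an irregular history, it posts the highest price that maximizes current revenue from the small consumers with empty stocks. If none of them has a positive value, it posts $1$.
\item It posts $a_r$ in the high period of round $r$, and $1$ in all remaining situations.
\end{itemize}
Small consumers follow the spot rule throughout the game, with one exception. At a regular history in period $g\le J$, each member of group $g$ buys one unit and consumes it.

We now check one-shot deviations at every history. Small consumers never buy in the closing phase, so Lemma~\ref{lem:closing} covers the retailer and consumer~1 there.

\medskip\noindent
\emph{Deviations by consumer~1.} Her payoff in state $(t,s)$ is $B_t(s)+k-1$ if she is trusted, because the prescribed prices leave her no surplus on purchases before the closing phase. If she is distrusted, her payoff is $A_t(s)$. This follows by backward induction from Lemma~\ref{lem:closing}(i). The step is immediate in case~(b). In case~(c) her payoff is
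\[
-\phi+v_{1,t}-s+B_{t+1}(s)+k-1=-\phi+B_t(s+1)+k-1=A_t(s).
\]

Any deviation leaves her distrusted, so it yields at most $A_t(s+q)-pq$, where $q$ is the quantity bought. When the spot rule is prescribed, compliance yields at least $B_t(s)+k-1$, which is enough by \eqref{eq:stockpile}. In case~(b), concavity gives $A_t(s+q)\le A_t(s)$. At the fee in case~(c), inequality \eqref{eq:fee} gives $A_t(s+q)-\phi q\le A_t(s)$. So she cannot gain.

\medskip\noindent
\emph{Deviations by a small consumer.} Fix a small consumer $i$, a history in period $t$, and a posted price $p$. Let $V(z)$ be her payoff from period $t+1$ on if she stores $z$ units, the others comply in period $t$, and everyone then follows the rules for irregular histories.

The future stocks of the other consumers do not depend on $z$, and neither does the status of consumer~1. A later price therefore depends on $z$ only through whether the stock of $i$ is empty in that period. Raising $z$ by one changes her consumption and payments only in period $t+1+z$, if that period exists. There she gains at most her value, which is at most $1$. Her storage costs do not fall. Hence $V(z+1)\le V(z)+1$, and $V(z)-z$ is non-increasing.

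At an irregular history, an action $(q,x)$ that leaves a stock $z$ has payoff
\[
(v_{i,t}x-pq)+(V(z)-z).
\]
The spot rule maximizes the first term and also minimizes $z$. It is therefore optimal.

At a regular history in a period $t\le T_0$, all stocks are empty and consumer~1 is trusted. If $i$ deviates and stores nothing, every later low period has price $1$, so $V(0)=0$. Any deviation thus yields at most $\max\{v_{i,t}-p,0\}$. Compliance yields at least this much, because her fee, if still due, equals her later surplus. In the closing phase her values are zero, and the spot rule is optimal at every history.

\medskip\noindent
\emph{Deviations by the retailer.} First take an irregular history in case (a) or (b). The price affects neither the next stocks nor the next status of consumer~1. The prescribed price maximizes current revenue, so it is optimal.

Next take a regular history. After a deviation, all consumers follow the spot rule, all stocks remain empty, and consumer~1 remains trusted. Current revenue does not increase. Later low periods earn the same at price $1$ as at price $\ell$. The high periods and the closing phase are unaffected, and any remaining fees $f_g$ are lost. So the deviation is not profitable.

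Finally take case~(c), which arises only at irregular histories. Whatever the price, consumer~1 becomes trusted, and the revenue from small consumers after period $t$ is the same. With the fee, her payments from period $t$ on are
\[
\phi+\sum_{\tau=t+s+1}^{T_0}v_{1,\tau}+2k.
\]
With any other price they are at most $\sum_{\tau=t+s}^{T_0}v_{1,\tau}+2k$, and the small consumers pay at most $M$ in period $t$. The gain from deviating is at most $v_{1,t+s}+M-\phi$, which is at most zero by \eqref{eq:fee}. The strategies therefore form a pure SPNE.

\medskip\noindent
\emph{The revenue.} On the equilibrium path, consumer~1 pays the full value of each high demand, and the members of groups $1,\dots,J$ pay their total values. Hence
\[
\CP\ge Mk\,(H_Q+\Sigma),\qquad\text{where }\Sigma=\sum_{g=1}^J(H_{d_g+1}-1).
\]
Suppose $N>M$. Then $\Sigma\ge\ln(n_J/M)-J$. If $d_g<k$, the maximality of $d_g$ gives $2n_g>(2d_g+1)n_{g-1}>N-1$, so $g=J$. It follows that $n_J/M\ge k^{J-1}$, that is, $J\le1+\ln(n_J/M)/\ln k$. The construction stops only when $J=L$ or $2n_J\ge N$. Therefore
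\[
\Sigma\ge\Bigl(1-\frac1{\ln k}\Bigr)\min\Bigl\{\ln\frac{N}{2M},\,(L-1)\ln k\Bigr\}-1.
\]
This also holds for $N\le M$, when the right side is negative. The lemma now follows from $H_Q\ge\ln Q$ and \eqref{eq:parameters}.
\end{proof}

The next lemma gives the matching upper bound for large markets.

\begin{lemma}\label{lem:upper}
In every multi-buyer game with $c\ge0$ and $T\ge2$, every pure SPNE satisfies
\[
\CP\le\bigl(T\psi(2T)+\psi(2T^2)\bigr)\PF=\bigl(T\ln T+T\ln\ln T+O(T)\bigr)\PF.
\]
\end{lemma}
\begin{proof}
Follow the equilibrium path, and regard each consumer as using her units in order of purchase. Fix a consumer $i$ and a period $t$. Call a unit \emph{new} if she buys it in period $t$ or later. Let $Z_{i,t}$ be her total payments and storage costs for new units, and let $X$ be the set of periods in which she consumes a new unit.

She could deviate as follows. She uses her older units exactly as before. In period $t$ she buys one unit for each $\tau\in X$ with $v_{i,\tau}>p_t+cT$, and she stores it until period $\tau$. She buys nothing else. This plan does not depend on how the other players react. Since it is not profitable,
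\[
\sum_{\tau\in X}v_{i,\tau}-Z_{i,t}\ge\sum_{\tau\in X}\max\{v_{i,\tau}-p_t-cT,\,0\}.
\]
Writing $q_{i,t}$ for her purchase in period $t$, we obtain
\begin{equation}\label{eq:outlay}
p_tq_{i,t}\le Z_{i,t}\le w_i(p_t+cT).
\end{equation}

Call a purchase at a positive price \emph{ordinary} if $q_{i,t}=1$ or $p_t\ge cT$. Every ordinary purchase satisfies
\[
p_t\le p_tq_{i,t}\le w_i(2p_t).
\]
If $p_t\ge cT$, this is immediate from \eqref{eq:outlay}. If $q_{i,t}=1$, then \eqref{eq:outlay} gives $\sum_\tau v_{i,\tau}\ge p_t$, and this implies $w_i(p_t)\ge p_t$. Now apply Lemma~\ref{lem:fixed}(ii) with $\alpha=p_t$ and $\beta=2p_t$. The ordinary purchases of any one period earn at most $\psi(2T)\PF$.

Every other purchase at a positive price has $q_{i,t}\ge2$ and $p_t<cT$, so it requires $c>0$. Suppose consumer $i$ makes such a purchase, and let $t$ be the first period in which she does. She must store at least one new unit, so \eqref{eq:outlay} gives
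\[
c\le Z_{i,t}\le w_i(2cT).
\]
Her payments for all purchases of this kind are included in $Z_{i,t}$. By Lemma~\ref{lem:fixed}(ii) with $\alpha=c$ and $\beta=2cT$, these purchases earn at most $\psi(2T^2)\PF$ over the whole game.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
For large $T$, the lower bound follows from Lemma~\ref{lem:lower} and Theorem~\ref{thm:pa}. The upper bound follows from Lemma~\ref{lem:fixed}(i), Lemma~\ref{lem:upper} and $\PF\le\PA$.

Only finitely many values of $T\ge2$ remain. For these, $\min\{\ln(NT),T\ln T\}$ lies between two positive constants, and Lemma~\ref{lem:upper} bounds $\rho^m(N,T)$ by a constant. Also $\rho^m(N,T)\ge1$, as is seen from a game whose only positive value is $v_{1,1}$. This proves the second statement.
\end{proof}

\section{Conclusions and future research}
For positive linear storage costs, we have found the largest advantage of contingent over preannounced pricing, up to a factor that tends to one as $T$ grows. With a single buyer it is $\ln(NT)$. With $N$ unit-demand consumers it is the smaller of $\ln(NT)$ and $T\ln T$. To leading order, extra consumers therefore stop helping the retailer once $\ln N$ reaches $T\ln T$.

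Several questions remain. Our upper bounds allow free storage, but our constructions need $c>0$, and we do not know whether the same formulas hold for $c=0$. The constructions also rely on exact ties and on strategies that remember past conduct. They show what some equilibrium can earn, and the ratio may be smaller for generic valuations or for Markov strategies. Finally, when $N$ is unrestricted, our bounds agree on the term $T\ln T$ but differ by $O(T\ln\ln T)$. It would be interesting to find the second-order term.

\begin{thebibliography}{99}

\bibitem[Ashari Ghomi et~al.(2018)]{ashari}
A.~Ashari Ghomi, A.~Borodin and O.~Lev.
Seasonal goods and spoiled milk: pricing for a limited shelf-life.
In \emph{Proceedings of AAMAS}, 2018. arXiv:1801.02263.

\bibitem[Bagnoli et~al.(1989)]{bagnoli}
M.~Bagnoli, S.~W. Salant and J.~E. Swierzbinski.
Durable-goods monopoly with discrete demand.
\emph{Journal of Political Economy}, 97:1459--1478, 1989.

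\bibitem[Benoit and Krishna(1985)]{bk}
J.-P. Benoit and V.~Krishna.
Finitely repeated games.
\emph{Econometrica}, 53:905--922, 1985.

\bibitem[Berbeglia et~al.(2014)]{bsv}
G.~Berbeglia, P.~Sloan and A.~Vetta.
The effect of a finite time horizon in the durable good monopoly problem with atomic consumers.
arXiv:1409.7979, 2014.

\bibitem[Berbeglia et~al.(2015)]{brv}
G.~Berbeglia, G.~Rayaprolu and A.~Vetta.
Pricing policies for selling indivisible storable goods to strategic consumers.
arXiv:1509.07330, 2015.

\bibitem[Berbeglia et~al.(2018)]{bbv}
G.~Berbeglia, S.~Boodaghians and A.~Vetta.
Tight bounds on the relative performances of pricing mechanisms in storable good markets.
In \emph{Proceedings of SAGT}, Lecture Notes in Computer Science. Springer, 2018.

\bibitem[Coase(1972)]{coase}
R.~H. Coase.
Durability and monopoly.
\emph{Journal of Law and Economics}, 15:143--149, 1972.

\bibitem[Dudine et~al.(2006)]{dudine}
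P.~Dudine, I.~Hendel and A.~Lizzeri.
Storable good monopoly: the role of commitment.
\emph{American Economic Review}, 96:1706--1719, 2006.

\bibitem[Fudenberg and Tirole(1991)]{ft}
D.~Fudenberg and J.~Tirole.
\emph{Game Theory}. MIT Press, 1991.

\bibitem[Hart and Nisan(2013)]{hn}
S.~Hart and N.~Nisan.
Selling multiple correlated goods: revenue maximization and menu-size complexity.
arXiv:1304.6116, 2013.

\bibitem[van~der Corput(1935)]{vdc}
J.~G. van~der Corput.
Verteilungsfunktionen I.
\emph{Proceedings of the Koninklijke Akademie van Wetenschappen te Amsterdam}, 38:813--821, 1935.

\end{thebibliography}

\end{document}
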